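# The Price of Sampling Graph Signals Sequentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy sampling of graph signals does not need to know its budget: it orders the nodes, and every prefix of the ordering is a sampling set. This work determines, up to absolute constants, the worst-case cost of that property for white bandlimited signals in white noise at signal-to-noise ratio $\gamma\ge1$. First, it constructs weighted graphs on which every ordering has a prefix whose mean-square error is $\Omega(\gamma^{1/4})$ times that of the best set of the same size. Second, it shows that every graph has an ordering that is within $O(\gamma^{1/4})$ of optimal at all sizes. More generally, suppose that the error is weighted by a matrix with condition number at most $\kappa$, and that $\lfloor(1+\varepsilon)k\rfloor$ samples compete against the best $k$, where $0\le\varepsilon\le1/4$. The worst-case factor is then

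$$\Theta\big(\min\{\gamma^{1/4},\varepsilon^{-1/2}\}+\min\{\gamma^{1/2},\kappa\}\big).$$

The lower bounds need no complexity assumption. The upper bounds are existence results. In terms of the bandwidth $d$ alone, with unweighted error and no extra samples, the factor is shown to lie between $\Omega((d/\log d)^{2/5})$ and $O(d^{1/2})$.

## I. Introduction

Graph signal processing carries the notions of frequency and bandwidth over to data indexed by the nodes of a graph [1]. One of its basic tasks is to choose a few nodes from which a bandlimited signal can be reconstructed [2], [3]. When the samples are noisy, the reconstruction mean-square error (MSE) can depend strongly on this choice, and minimizing it is an instance of Bayesian A-optimal design.

Chamon and Ribeiro [4] gave a worst-case guarantee for greedy MSE minimization. It depends on the signal-to-noise ratio (SNR), on a condition number describing the quantity to be estimated, and on the factor by which the sampling budget is exceeded. Related guarantees on the reduction of the MSE appear in [5], [6]. For the ratio between the greedy and the optimal error, Mussmann [7] obtained a bound that is linear in the maximum initial leverage score and tight up to a constant. These results concern particular selection rules. A second line of work uses backward deletion or determinantal sampling to find a good set for a prescribed budget [8]–[10].

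One of the reasons given in [4] for preferring greedy search is that it can be stopped whenever the error is small enough. A scheme with this property produces nested sampling sets, whereas the optimal sets of different sizes need not be nested. Nestedness therefore limits how far the guarantee of [4] can be improved, whether by a sharper analysis or by a better rule. The analogous limit is only a constant factor for metric medians [11], [12] and for a broad class of maximization problems [13]. To our knowledge, it has not been determined for the interpolation MSE.

In this work, we determine it up to absolute constants, in terms of the three parameters used in [4], for white signal and noise and a budget excess of at most 25% (Section II). We first construct graphs on which no ordering can be good at two budgets that differ by a factor of $9/8$ (Section III). The loss is of order the fourth root of the SNR, and it applies to every sequential scheme, whatever its running time. We then prove matching upper bounds by ordering the nodes around the optimal set for one carefully chosen budget (Section IV). These orderings use optimal sets and are not claimed to be efficiently computable. Finally, we give polynomial bounds in terms of the bandwidth, for which a gap remains (Section V).

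**Notation:** All vectors and matrices are real, and $e_j$ is the $j$-th coordinate vector. The submatrix of $X$ with rows in $\mathcal I$ and columns in $\mathcal J$ is $X_{\mathcal I\mathcal J}$, and $\preceq$ is the positive semidefinite order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We take $0^{-1/2}=\infty$.

## II. Sequential Sampling of Graph Signals

### A. Graph signal interpolation

We use the homoscedastic model of [4]. Consider a weighted graph on a set $\mathcal V$ of $n$ nodes. Let the columns of $V\in\mathbb R^{n\times d}$ be $d$ orthonormal eigenvectors of a symmetric matrix representation of the graph, and let $v_i^T$ be the $i$-th row of $V$. The signal $x$ has mean zero and covariance $\sigma_x^2VV^T$. It is observed on a set $S\subseteq\mathcal V$ in zero-mean noise of covariance $\sigma_w^2I$ that is uncorrelated with $x$. The goal is to estimate $Hx$ for a given matrix $H$.

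Write

$$\gamma=\sigma_x^2/\sigma_w^2,\qquad W=V^TH^THV,\qquad a_i=\sqrt\gamma\,v_i,\qquad M_S=\sum_{i\in S}a_ia_i^T .$$

We call $\gamma$ the SNR and $d$ the bandwidth, and we assume $W\succ0$. Reconstruction of $x$ itself corresponds to $H=I$, in which case $W=I$. By [4, Prop. 1], the MSE of the best linear estimator is $\sigma_x^2f(S)$, where

$$f(S)=\operatorname{Tr}\big[W(I+M_S)^{-1}\big]. \tag{1}$$

The function $f$ is nonincreasing. Since $M_{\mathcal V}=\gamma I$,

$$\frac{\operatorname{Tr}W}{1+\gamma}\le f(S)\le\operatorname{Tr}W . \tag{2}$$

The optimal value for budget $k$ is $\mathrm{OPT}_k=\min_{|S|\le k}f(S)$.

### B. Sequential sampling set selection

A *sequential scheme* produces an ordering of $\mathcal V$. Its sampling set of size $\ell$ is the prefix $S_\ell$, with $S_\ell=\mathcal V$ for $\ell\ge n$. Greedy minimization of any criterion is sequential, as is ranking the nodes by any score.

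As in [4], the scheme may exceed the budget of its competitor. Given $\varepsilon\ge0$, let $\ell(k)=\lfloor(1+\varepsilon)k\rfloor$. The *ratio at budget $k$* is $f(S_{\ell(k)})/\mathrm{OPT}_k$. The *price of sequential sampling* is

$$\rho(\gamma,\kappa,\varepsilon)=\sup_{\text{instances}}\ \min_{\text{orderings}}\ \max_{1\le k\le n}\ \frac{f(S_{\ell(k)})}{\mathrm{OPT}_k}.$$

The supremum is over all instances with SNR $\gamma$ for which $W$ has condition number at most $\kappa$.

**Theorem 1.** *For $\gamma\ge1$, $\kappa\ge1$, and $0\le\varepsilon\le1/4$,*

$$c\ \le\ \frac{\rho(\gamma,\kappa,\varepsilon)}{\min\{\gamma^{1/4},\varepsilon^{-1/2}\}+\min\{\gamma^{1/2},\kappa\}}\ \le\ C .$$

Theorem 1 follows from Theorems 2 and 3 below. For comparison, [4, Thm. 3] states that the greedy set $G_\ell$ satisfies

$$\frac{f(G_\ell)-\mathrm{OPT}_k}{f(\emptyset)-\mathrm{OPT}_k}\le e^{-\alpha\ell/k},\qquad \alpha=\frac{1+2\gamma}{\kappa(1+\gamma)^4}.$$

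By (2), this gives $f(G_\ell)/\mathrm{OPT}_k\le1+\gamma e^{-\alpha\ell/k}$, a factor of order $\gamma$ when $\ell\le5k/4$. For $H=I$ and $\ell=k$, Theorem 1 shows that a better sequential scheme can lower this factor to order $\gamma^{1/4}$ and no further. It also shows that, for $H=I$, a large target factor $R$ can be guaranteed at every SNR with a budget excess of order $R^{-2}$, and that this order is necessary.

## III. Universal Lower Bounds for Sequential Sampling

This section exhibits instances on which two fixed budgets are in conflict.

**Theorem 2.** *Let $\gamma\ge1$, $\kappa\ge1$, and $0\le\varepsilon\le1/4$.*

*(i) There is an instance with SNR $\gamma$ and $H=I$, and two budgets no smaller than its bandwidth, such that every ordering has ratio at least $c\min\{\gamma^{1/4},\varepsilon^{-1/2}\}$ at one of them.*

*(ii) There is an instance with SNR $\gamma$ and condition number at most $\kappa$, and two budgets, such that every ordering has ratio at least $c\min\{\gamma^{1/2},\kappa\}$ at one of them.*

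*In both cases the graph has positive edge weights, and the band consists of its $d$ lowest nonzero Laplacian frequencies.*

**Remark 1.** Since the two budgets do not depend on the ordering, the sum of the two ratios is always at least the stated bound. A randomized sequential scheme therefore has expected ratio at least half that bound at one of the budgets.

The ratio at budget $n$ equals one, so it suffices to prove each bound when the minimum in it exceeds an absolute constant.

We use two standard facts. First, for a positive definite matrix $A$ and a nonempty index set $\mathcal J$, the Schur complement formula and the arithmetic–harmonic mean inequality give

$$\operatorname{Tr}A^{-1}\ \ge\ \operatorname{Tr}(A_{\mathcal J\mathcal J})^{-1}\ \ge\ \frac{|\mathcal J|^2}{\operatorname{Tr}A_{\mathcal J\mathcal J}}. \tag{3}$$

Second, let $U$ be Haar distributed on $SO(d)$, $d\ge3$, and let $F$ be $L$-Lipschitz in the Frobenius norm. Then [14, Ch. 5]

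$$\Pr\big(|F(U)-\mathbb EF(U)|\ge tL\big)\le2e^{-cdt^2}. \tag{4}$$

### A. From vectors to graphs

The next lemma lets us design the vectors $a_i$ directly.

**Lemma 1.** *Let $\{a_i\}_{i\in\mathcal C}$ be a finite family in $\mathbb R^d$ with $M_{\mathcal C}\prec\gamma I$, and let $W\succ0$. There is an instance with SNR $\gamma$ and weight matrix $W$, on a graph as in Theorem 2, whose vectors include this family and for which*

$$f(S)\ge\tfrac12f(S\cap\mathcal C)\qquad\text{whenever }|S|\le2d. \tag{5}$$

*If $W=I$, one may take $H=I$.*

*Proof.* Let $N$ be large, and add $N$ copies of $-N^{-1}\sum_{i\in\mathcal C}a_i$. The vectors now sum to zero. The difference between $\gamma I$ and the sum of their outer products is still positive definite. For each of its $d$ orthonormal eigenpairs $(\mu,u)$, add $N$ copies of each of $\pm\sqrt{\mu/(2N)}\,u$.

The resulting $n$ vectors satisfy $\sum a_i=0$ and $\sum a_ia_i^T=\gamma I$. For large $N$, every added vector has squared norm at most $1/(2d)$. Hence $I+M_S\preceq2(I+M_{S\cap\mathcal C})$ when $|S|\le2d$, which gives (5).

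Let $V$ have rows $a_i^T/\sqrt\gamma$, so that $V^TV=I$ and $V^T\mathbf 1=0$. The matrix

$$I-\tfrac1n\mathbf 1\mathbf 1^T-\tfrac1{2n}VV^T$$

has zero row sums. Its off-diagonal entries are negative because $|v_i^Tv_j|\le1$. It is therefore the Laplacian of a complete graph with positive weights. Its eigenvalue is $0$ on $\mathbf 1$, is $1-1/(2n)$ on the range of $V$, and is $1$ on the remaining subspace. Finally, take $H=W^{1/2}V^T$, or $H=I$ if $W=I$. ∎

We call $\mathcal C$ the *core* of the instance.

### B. Two incompatible sampling sets

Let $q\ge12$ be a multiple of $4$, let $r$ be a positive integer, and set $d=rq^2$ and $W=I$. Let $\mathcal E$ consist of the last $r$ coordinates of $\mathbb R^d$, and let $\mathcal F$ consist of the others. For an orthogonal $d\times d$ matrix $U$, define a core with three kinds of vectors.

- The *strong* vectors are $q^2e_j$ for $j\in\mathcal F$.
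- The *weak* vectors are $q^2/8$ copies of $e_j$ for each $j\in\mathcal E$. There are $d/8$ of them.
- The *dense* vectors are the $d$ rows of $UD$, where $D$ is diagonal with entries $q^{3/2}$ on $\mathcal F$ and $q^{1/2}$ on $\mathcal E$.

The strong and weak vectors follow the pattern of the integrality gap example for A-optimal design in [9]. The dense vectors give a second, competing way to sample.

This core has at most $3d$ vectors and satisfies $M_{\mathcal C}\prec2q^4I$. Sampling all the dense vectors shows that

$$\mathrm{OPT}_d\le\frac d{q^3}+\frac rq=\frac{2d}{q^3}. \tag{6}$$

Sampling all the strong and weak vectors shows that

$$\mathrm{OPT}_{9d/8}\le\frac d{q^4}+\frac{8r}{q^2}=\frac{9d}{q^4}. \tag{7}$$

The main step is to rule out compromises between these two sets. A few dense vectors carry too little energy on $\mathcal E$. Many dense vectors displace strong ones, and the exposed coordinates must then be recovered from a nearly square, ill-conditioned submatrix of $U$. The entries of $D$ are chosen so that these two obstructions meet at $d/q$ dense vectors.

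**Lemma 2.** *If $d\ge C_0q^7$ for a sufficiently large absolute constant $C_0$, there is an orthogonal $U$ with the following property. Every $S\subseteq\mathcal C$ with $|S|\le d+r$ that contains at most $d/2$ dense vectors satisfies $f(S)\ge r/36$.*

Lemma 2 is proved in Section III-C.

*Proof of Theorem 2(i).* Let $q$ be the largest multiple of $4$ with $2q^4\le\gamma$ and $\varepsilon q^2\le1$. We may assume $q\ge12$, so that $q\ge c\min\{\gamma^{1/4},\varepsilon^{-1/2}\}$. Choose $d$ and $U$ as in Lemma 2, and apply Lemma 1. Note that

$$\ell(d)\le d+r,\qquad \ell(9d/8)\le5d/4 .$$

Fix any ordering. If $S_{\ell(d)}$ contains at most $d/2$ dense vectors, then Lemma 2 and (5) give $f(S_{\ell(d)})\ge d/(72q^2)$. By (6), the ratio at budget $d$ is at least $q/144$.

Otherwise, the set $S=S_{\ell(9d/8)}\cap\mathcal C$ also contains more than $d/2$ dense vectors, and hence at most $3d/4$ others. The subspace orthogonal to these others has dimension at least $d/4$, and $z^TM_Sz\le q^3\|z\|^2$ on it. So $M_S$ has at least $d/4$ eigenvalues no larger than $q^3$. By (5),

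$$f(S_{\ell(9d/8)})\ge\frac12\cdot\frac{d}{4(1+q^3)}\ge\frac d{16q^3}.$$

By (7), the ratio at budget $9d/8$ is at least $q/144$. ∎

### C. Proof of Lemma 2

Draw $U$ from the Haar measure on $SO(d)$. Fix a set $S$ of core indices as in the lemma, with $s$ strong, $w$ weak, and $m$ dense vectors. Let $\mathcal I$ index the rows of $U$ that it uses. We first show that

$$\mathbb Ef(S)\ge r/18. \tag{8}$$

*Case 1: $w\ge3r$.* The weak vectors span at most $r$ dimensions, so

$$\operatorname{rank}M_S\le(d+r-w)+r\le d-r .$$

Hence $f(S)\ge r$.

*Case 2: $w<3r$ and $m\le d/q$.* Every entry of $U$ has mean square $1/d$, so

$$\mathbb E\operatorname{Tr}(M_S)_{\mathcal E\mathcal E}=w+qmr/d\le4r .$$

By (3) and Jensen's inequality, $\mathbb Ef(S)\ge r/5$.

*Case 3: $d/q<m\le d/2$.* The number of coordinates in $\mathcal F$ whose strong vector is missing from $S$ is $d-r-s\ge m-2r$. Let $\mathcal J$ consist of $b=m-2r$ of them. Only the dense vectors of $S$ touch these coordinates, so (3) gives

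$$f(S)\ge\operatorname{Tr}\big(I+q^3U_{\mathcal I\mathcal J}^TU_{\mathcal I\mathcal J}\big)^{-1}. \tag{9}$$

We estimate the Gaussian analogue of (9) by the leave-one-out argument familiar from the Marchenko–Pastur law. Let $X$ be an $m\times b$ standard Gaussian matrix with rows $x_i^T$, and let $X_{-i}$ omit row $i$. Put

$$\lambda=\frac{9r}q,\qquad y=\mathbb E\operatorname{Tr}(I+X^TX/\lambda)^{-1},\qquad z_i=x_i^T(\lambda I+X_{-i}^TX_{-i})^{-1}x_i .$$

The Sherman–Morrison formula gives

$$b-\operatorname{Tr}(I+X^TX/\lambda)^{-1}=\sum_{i=1}^m\frac{z_i}{1+z_i}.$$

Deleting a row raises the trace on the left by at most one, so $\mathbb Ez_i\le(y+1)/\lambda$. By Jensen's inequality,

$$2r+y=\sum_{i=1}^m\mathbb E\frac1{1+z_i}\ge\frac{m\lambda}{\lambda+y+1}.$$

Since $m\lambda>9r^2$ and $\lambda+1\le2r$, we get $(y+2r)^2\ge9r^2$. Thus $y\ge r$.

To transfer this bound to $U$, write a $d\times b$ standard Gaussian matrix as $G=Q\Omega^{1/2}$ with $\Omega=G^TG$. The matrix $Q$ has the law of $b$ columns of $U$ and is independent of $\Omega$. The inverse Wishart mean is $\mathbb E\Omega^{-1}=I/(d-b-1)$.

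Let $Q_{\mathcal I}$ consist of the rows of $Q$ in $\mathcal I$, and take $X=Q_{\mathcal I}\Omega^{1/2}$ and $B=Q_{\mathcal I}^TQ_{\mathcal I}/\lambda$. Then

$$\operatorname{Tr}(I+X^TX/\lambda)^{-1}=b-\operatorname{Tr}\big[(\Omega^{-1}+B)^{-1}B\big].$$

The right side is concave in $\Omega^{-1}$, because matrix inversion is operator convex. Moreover, $(d-b-1)/\lambda\ge d/(2\lambda)=q^3/18$. Jensen's inequality conditional on $Q$ therefore yields

$$r\le y\le\mathbb E\operatorname{Tr}\Big(I+\frac{q^3}{18}Q_{\mathcal I}^TQ_{\mathcal I}\Big)^{-1}\le18\,\mathbb E\operatorname{Tr}\big(I+q^3Q_{\mathcal I}^TQ_{\mathcal I}\big)^{-1}.$$

Together with (9), this proves (8).

It remains to choose one $U$ for all sets $S$. Let $Y$ consist of the rows of $UD$ in $\mathcal I$, and let $P=(I+M_S)^{-1}$. The gradient of $f(S)$ with respect to $Y$ is $-2YP^2$. Since $Y^TY\preceq P^{-1}$, we have $\|YP^2\|_F^2\le\operatorname{Tr}P^3\le d$. Hence $f(S)$ is a $2q^{3/2}\sqrt d$-Lipschitz function of $U$.

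There are at most $2^{3d}$ sets $S$. By (4) with a large constant $t$ and a union bound, some $U$ satisfies

$$f(S)\ge r/18-Cq^{3/2}\sqrt d$$

for all of them. As $r=d/q^2$, the right side is at least $r/36$ when $d\ge C_0q^7$. ∎

### D. Ill-conditioned transforms

The second lower bound needs only three frequencies.

*Proof of Theorem 2(ii).* Let $\lambda=\min\{\kappa,\sqrt\gamma/3\}$. We may assume $\lambda\ge1$. Take $d=3$, $W=\operatorname{diag}(\lambda,1,1)$, and the core

$$b_\pm=\sqrt\lambda\,(e_1\pm e_2),\qquad u_1=\lambda(e_1+e_3),\qquad u_2=\lambda(e_2+e_3),\qquad u_3=\lambda(e_2-e_3).$$

Then $M_{\mathcal C}\preceq8\lambda^2I\prec\gamma I$, so Lemma 1 applies. The pair $b_\pm$ gives $\mathrm{OPT}_2\le2$. The vectors $u_i/\lambda$ form a fixed basis, so $\mathrm{OPT}_3\le C/\lambda$. Also, $\ell(2)=2$ and $\ell(3)=3$.

For every unit vector $z$, the Cauchy–Schwarz inequality gives

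$$f(S)\ge\lambda\,e_1^T(I+M_S)^{-1}e_1\ge\frac{\lambda(e_1^Tz)^2}{1+z^TM_Sz}. \tag{10}$$

Any two core vectors other than the pair $b_\pm$ have linearly independent projections on the last two coordinates, so their span does not contain $e_1$. These finitely many spans do not depend on $\lambda$. Thus, if $S_2\ne\{b_+,b_-\}$, there is a unit vector $z$ orthogonal to the core vectors in $S_2$ with $|e_1^Tz|\ge c$. By (5) and (10), $f(S_2)\ge c\lambda$.

If $S_2=\{b_+,b_-\}$, then $S_3$ contains at most one $u_i$. Choose a unit vector $z$ orthogonal to it with $(e_1^Tz)^2\ge1/2$. By (5) and (10),

$$f(S_3)\ge\frac{\lambda}{4(1+2\lambda)}\ge\frac1{12}.$$

In either case, the ratio at budget $2$ or $3$ is at least $c\lambda$. ∎

## IV. Near-Optimal Node Orderings

We now show that the examples of Section III are the worst possible, up to constants.

**Theorem 3.** *Consider any instance with SNR $\gamma\ge1$, bandwidth $d$, and condition number at most $\kappa$. For $0\le\varepsilon\le1/4$, let*

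$$\tau=\min\Big\{\gamma^{1/4},\ \sqrt{d/(\lfloor\varepsilon d\rfloor+1)}\Big\}.$$

*(i) There is an ordering with ratio at most $C\tau$ at every budget $k\ge d$, and at most $C\tau+2\kappa$ at every budget $k<d$.*

*(ii) There is an ordering with ratio at most $\sqrt{1+\gamma}$ at every budget.*

We have $1\le\tau\le\min\{\gamma^{1/4},\varepsilon^{-1/2},d^{1/2}\}$, so the better of the two orderings gives the upper bound in Theorem 1. Part (i) also shows that conditioning matters only for budgets below the bandwidth.

The proof rests on two lemmas. The first is the backward deletion argument of [8], applied to the regularized objective (1).

**Lemma 3.** *A set $T$ of size $d+j$ has an ordering whose prefixes satisfy*

$$f(S_{d+i})\le\frac{j+1}{i+1}f(T),\qquad0\le i\le j .$$

*In particular, $\mathrm{OPT}_{d+i}\le\frac{j+1}{i+1}\mathrm{OPT}_{d+j}$ for $0\le i\le j$.*

*Proof.* Let $j\ge1$ and $P=(I+M_T)^{-1}$. Deleting $u\in T$ raises $f$ by

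$$\frac{a_u^TPWPa_u}{1-a_u^TPa_u}.$$

The numerators sum to $\operatorname{Tr}(WPM_TP)\le f(T)$. The denominators are positive and sum to $|T|-\operatorname{Tr}(PM_T)\ge j$. So some deletion multiplies $f$ by at most $(j+1)/j$. Iterating proves the claim. ∎

Lemma 3 can lose a factor that grows with $d$. The second lemma replaces this loss by one controlled by $\tau$. Define

$$\varphi(i)=\min\{\tau,\sqrt{d/i}\},\qquad \varphi(0)=\tau .$$

**Lemma 4.** *A set $T$ of size $d+j$, with $1\le j\le d$, has an ordering such that*

$$f(S_{\ell(d+i)})\le C\Big(1+\sqrt{j/d}\ \tau\varphi(i)\Big)f(T)\qquad\text{for all }i\ge0, \tag{11}$$

*where prefixes longer than $|T|$ are taken to equal $T$.*

We deduce Theorem 3 from these lemmas before proving Lemma 4.

### A. Proof of Theorem 3

Append dummy nodes with zero vectors, so that for every $k$ there is an optimal set $O_k$ of size exactly $k$. For $k\ge n$, take $O_k\supseteq\mathcal V$. Removing the dummy nodes from an ordering can only improve its prefixes.

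Let $j$ be the smallest nonnegative integer such that

$$\mathrm{OPT}_{d+j}\le\varphi(j)\,\mathrm{OPT}_{2d}. \tag{12}$$

Since $\varphi(d)=1$, we have $j\le d$. List $O_{d+j}$ first, in the order given by Lemma 4, or in any order if $j=0$. Then list the new elements of $O_{2d},O_{4d},O_{8d},\dots$ in turn. We consider four ranges of budgets.

*Budgets $k=d+i$ with $0\le i<j$.* By (12) and the minimality of $j$,

$$\sqrt{j/d}\ \varphi(i)\,\mathrm{OPT}_{d+j}\le\varphi(i)\,\mathrm{OPT}_{2d}<\mathrm{OPT}_k .$$

Also $\mathrm{OPT}_{d+j}\le\mathrm{OPT}_k$. So (11) gives $f(S_{\ell(k)})\le C(1+\tau)\mathrm{OPT}_k$.

*Budgets $d+j\le k\le4d$.* By (12) and Lemma 3,

$$f(S_k)\le\tau\,\mathrm{OPT}_{2d}\le3\tau\,\mathrm{OPT}_{4d}\le3\tau\,\mathrm{OPT}_k .$$

*Budgets $2^{t+1}d\le k\le2^{t+2}d$ with $t\ge1$.* The sets $O_{d+j},O_{2d},\dots,O_{2^td}$ have at most $2^{t+1}d$ elements in total. Thus $S_k$ contains $O_{2^td}$, and Lemma 3 gives

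$$f(S_k)\le\mathrm{OPT}_{2^td}\le7\,\mathrm{OPT}_{2^{t+2}d}\le7\,\mathrm{OPT}_k .$$

This is the usual doubling argument for incremental problems [12].

*Budgets $k<d$.* Deleting one node increases $(I+M_S)^{-1}$ by a positive semidefinite matrix of rank at most one and norm at most one. It therefore increases $f$ by at most $\lambda_{\max}(W)$. Since $\ell(d)-\ell(k)\le2(d-k)$,

$$f(S_{\ell(k)})\le C\tau\,\mathrm{OPT}_d+2(d-k)\lambda_{\max}(W).$$

If $|S|\le k$, the kernel of $M_S$ has dimension at least $d-k$, so $\mathrm{OPT}_k\ge(d-k)\lambda_{\min}(W)$. Together with $\mathrm{OPT}_k\ge\mathrm{OPT}_d$, this bounds the ratio by $C\tau+2\kappa$ and proves (i).

For (ii), let $k_0$ be the smallest budget with $\mathrm{OPT}_{k_0}\le\operatorname{Tr}W/\sqrt{1+\gamma}$, and list $O_{k_0}$ first. For $k<k_0$, the claim follows from the upper bound in (2). For $k\ge k_0$, it follows from the lower bound in (2). ∎

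### B. Proof of Lemma 4

Suppose first that $\tau^2=d/(\lfloor\varepsilon d\rfloor+1)$, and order $T$ by Lemma 3. We have $\ell(d+i)\ge d+i+\lfloor\varepsilon d\rfloor$ and

$$\frac{j+1}{i+\lfloor\varepsilon d\rfloor+1}\le\frac{2j}d\,\varphi(i)^2\le2\sqrt{j/d}\ \tau\varphi(i).$$

This gives (11).

Suppose now that $\tau=\gamma^{1/4}$. We use the regularized determinantal distribution of Dereziński, Liang, and Mahoney [10] at several sampling rates, coupled so that the samples are nested.

For $0<p\le1$, let $T_p\subseteq T$ have the law

$$\Pr(T_p=A)=p^{|A|}(1-p)^{|T|-|A|}\,\frac{\det(I+M_A)}{\det(I+pM_T)}.$$

The determinant and the adjugate of $I+\sum_{u\in T}\delta_ua_ua_u^T$ are affine in each $\delta_u$. Averaging them over independent Bernoulli$(p)$ variables $\delta_u$ shows that this is a probability law and that

$$\mathbb E(I+M_{T_p})^{-1}=(I+pM_T)^{-1}\preceq p^{-1}(I+M_T)^{-1}.$$

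Consequently,

$$\mathbb Ef(T_p)\le f(T)/p. \tag{13}$$

Let $\Gamma$ be the Gram matrix of the vectors in $T$, and put $K_p=(1-p)(I+p\Gamma)^{-1}$. For $A\subseteq T$, the same averaging and Jacobi's complementary minor identity give

$$\Pr(A\cap T_p=\emptyset)=(1-p)^{|A|}\frac{\det(I+pM_{T\setminus A})}{\det(I+pM_T)}=\det (K_p)_{AA}.$$

In other words, $T\setminus T_p$ is a determinantal process with kernel $K_p$. We use three known facts.

1. The size of a determinantal process with symmetric kernel $K$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ [15].
2. If $0\preceq K\preceq K'\preceq I$ and the two kernels commute, the processes can be coupled so that the first is contained in the second [16, Thm. 8.1].
3. If the mean of a sum of independent Bernoulli variables is an integer, then it is also a median [17].

The kernel of $\Gamma$ has dimension at least $j$. By the first fact, $|T_p|$ is thus a sum of $d+j$ independent Bernoulli variables, $j$ of which have mean $p$. Hence

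$$\mathbb E\max\{|T_p|-d,0\}\le pj. \tag{14}$$

The remaining $d$ eigenvalues of $\Gamma$ are at most $\gamma$, so

$$\mathbb E|T_p|\le d+pj-\frac{(1-p)d}{1+p\gamma}. \tag{15}$$

Let $\beta=\sqrt{j\gamma/d}$ and $p_0=1/(2+\beta)$. Since $j\le d$,

$$p_0+\frac jd\,p_0(1+p_0\gamma)\le2p_0+p_0^2\beta^2\le1 .$$

By (15), $\mathbb E|T_{p_0}|\le d$. Raising the Bernoulli means until they sum to $d$ and applying the third fact gives $\Pr(|T_{p_0}|\le d)\ge1/2$.

Put $p_t=\min\{1,8^tp_0\}$. The kernels $K_p$ commute and decrease with $p$. By the second fact, applied to consecutive rates, we may arrange that $T_{p_0}\subseteq T_{p_1}\subseteq\cdots$. Consider the events

$$|T_{p_0}|\le d,\qquad f(T_{p_t})\le\frac{8\cdot2^t}{p_t}f(T)\ \ (t\ge0),\qquad|T_{p_t}|\le d+8\cdot2^tp_tj\ \ (t\ge1).$$

By (13), (14), and Markov's inequality, their failure probabilities sum to at most $\frac12+\frac14+\frac18<1$. Fix an outcome in which they all hold, and order $T$ so that every $T_{p_t}$ is a prefix. Since $T_{p_t}=T$ once $p_t=1$,

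$$f(T_{p_t})\le\max\{1,\,8\cdot4^{-t}/p_0\}\,f(T)\qquad\text{for all }t\ge0 .$$

Given $i\ge0$, let $t$ be the largest positive integer with $8\cdot16^tp_0j\le i$, or let $t=0$ if there is none. Then $T_{p_t}\subseteq S_{d+i}$ and $i<128\cdot16^tp_0j$. Therefore

$$\frac{f(S_{d+i})}{f(T)}\le1+8\min\Big\{\frac1{p_0},\sqrt{\frac{128\,j}{p_0\,i}}\Big\}.$$

If $\beta\le1$, the right side is at most $25$. If $\beta>1$, then

$$\frac1{p_0}\le3\beta=3\sqrt{j/d}\ \tau^2,\qquad\sqrt{\frac j{p_0i}}\le\sqrt3\,(j/d)^{3/4}\,\tau\sqrt{d/i}.$$

Since $j\le d$, the minimum above is at most $C\sqrt{j/d}\,\tau\varphi(i)$. This proves (11). ∎

## V. Dependence on the Bandwidth

The instances in Theorem 2(i) have a bandwidth that grows with the loss they force. By Theorem 3, this is unavoidable when $H=I$. The next result bounds the price when the bandwidth is limited and the SNR is not.

**Theorem 4.** *Let $\rho^*(d_0)$ be the price of sequential sampling with $\varepsilon=0$ over all instances with $H=I$, bandwidth at most $d_0\ge2$, and any SNR $\gamma\ge1$. Then*

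$$c\,(d_0/\log d_0)^{2/5}\le\rho^*(d_0)\le C\,d_0^{1/2}.$$

The upper bound is Theorem 3(i) with $\kappa=1$. The lower bound uses the core of Section III-B with a much smaller value of $r$, and its proof is given in the Appendix. Unlike Theorem 1, this result is not tight, and we do not know the correct exponent.

## VI. Conclusion

A sampling scheme that can be stopped at any time must use nested sets. For white bandlimited signals in white noise, this constraint alone costs a worst-case factor of order $\gamma^{1/4}$ in the reconstruction MSE. No sequential replacement for greedy search can have a better multiplicative guarantee, and a suitable ordering always attains this one. Exceeding the budget by a fraction $\varepsilon\le1/4$ caps the factor at order $\varepsilon^{-1/2}$. An ill-conditioned transform adds a term of order $\min\{\gamma^{1/2},\kappa\}$, which arises only from budgets below the bandwidth. The exact dependence on the bandwidth remains open, as does the price on sparse or unweighted graphs.

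## Appendix: Proof of the Lower Bound in Theorem 4

We may assume that $d_0$ is large. Let $q$ be the largest multiple of $4$ for which

$$r=\lceil\sqrt q\,\log q\rceil,\qquad d=rq^2$$

satisfy $d\le d_0$. Then $q\ge c(d_0/\log d_0)^{2/5}$ and $\log d\le3\log q$.

Take the core of Section III-B. Let $g(S)=\operatorname{Tr}M_S^{-1}$, with $g(S)=\infty$ if $M_S$ is singular. We will find $U$ such that

$$g(S)\ge cr\quad\text{for all }S\subseteq\mathcal C\text{ with }|S|\le d\text{ and at most }d/2\text{ dense vectors.} \tag{16}$$

This suffices. Multiply the core by $\sqrt L$ and apply Lemma 1 with $\gamma=2Lq^4$. As $L\to\infty$, $Lf(S)\to g(S)$ for each of the finitely many core subsets $S$. The bounds in (6) and (7) hold for $g$ on the same two sets. The eigenvalue count in the proof of Theorem 2(i) gives $g(S)\ge d/(4q^3)$ for a core set of size at most $5d/4$ with more than $d/2$ dense vectors. For large $L$, the two cases of that proof therefore give ratio at least $cq$ at budget $d$ or $9d/8$.

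To prove (16), draw $U$ from the Haar measure on $SO(d)$. Only sets $S$ that form a basis need to be considered. Let $\mathcal I$ index the $m\le d/2$ dense vectors of $S$. Let $\mathcal J\subseteq\mathcal F$ consist of all coordinates whose strong vector is missing from $S$. A basis contains $w\le r$ weak vectors, so

$$m-r\le|\mathcal J|=m+w-r\le m .$$

*Case 1: $m\ge q^2\log d$.* We need two estimates for Gaussian matrices.

The first is due to Szarek [18]. For $1\le t\le m/2$, the $t$-th smallest singular value of an $m\times m$ standard Gaussian matrix is at most $Ct/\sqrt m$, except with probability $Ce^{-ct^2}$.

The second is that a $d\times m$ standard Gaussian matrix $G$ with $m\le d/2$ satisfies $\sigma_{\min}(G)\ge\eta\sqrt d$, except with probability $8^{-d}$, for a small absolute constant $\eta$. Indeed, $\Pr(\|G\|>5\sqrt d)\le e^{-5d}$. The unit sphere has an $(\eta/5)$-net of size at most $(15/\eta)^{d/2}$. Each net point $z$ satisfies $\Pr(\|Gz\|\le2\eta\sqrt d)\le(C\eta)^d$, so a union bound proves the estimate.

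Let $t=\lceil C_1\sqrt{m\log d}\,\rceil$ for a large absolute constant $C_1$. For large $q$, we have $r\le t\le m/4$. For any set $\mathcal J'$ of $m$ columns, $U_{\mathcal I\mathcal J'}$ has the law of $G_{\mathcal I}(G^TG)^{-1/2}$, where $G_{\mathcal I}$ consists of the rows of $G$ in $\mathcal I$. By the two estimates, it has $2t$ singular values no larger than $Ct/\sqrt{md}$, except with probability $d^{-4m}+8^{-d}$.

There are at most $d^{2m}$ pairs $(\mathcal I,\mathcal J')$ for each $m$, and at most $4^d$ in total. So this bound holds for all of them with probability $1-o(1)$.

Choose $\mathcal J'\supseteq\mathcal J$. Since $|\mathcal J'\setminus\mathcal J|\le r\le t$, Cauchy interlacing shows that $U_{\mathcal I\mathcal J}^TU_{\mathcal I\mathcal J}$ has $t$ eigenvalues no larger than $Ct^2/(md)$. By (3),

$$g(S)\ge\operatorname{Tr}\big(q^3U_{\mathcal I\mathcal J}^TU_{\mathcal I\mathcal J}\big)^{-1}\ge\frac{c\,md}{t\,q^3}\ge\frac{c\,d}{q^3}\sqrt{\frac m{\log d}}\ge cr .$$

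*Case 2: $m<q^2\log d$.* If $m=0$, then $\operatorname{Tr}(M_S)_{\mathcal E\mathcal E}=w\le r$, and (3) gives $g(S)\ge r$. Assume $m\ge1$.

Let $\Pi$ be the orthogonal projector in $\mathbb R^{\mathcal I}$ onto the complement of the column space of $U_{\mathcal I\mathcal J}$. Almost surely, its rank is $m-|\mathcal J|\le r$. Restrict $M_S$ to $\mathcal J\cup\mathcal E$, and let $\Sigma$ be the Schur complement obtained by eliminating $\mathcal J$. Then

$$g(S)\ge\operatorname{Tr}\Sigma^{-1}\ge\frac{r^2}{\operatorname{Tr}\Sigma},\qquad\operatorname{Tr}\Sigma=w+q\,\|\Pi U_{\mathcal I\mathcal E}\|_F^2 .$$

Condition on the columns of $U$ in $\mathcal J$, which determine $\Pi$. The columns in $\mathcal E$ form a uniformly random orthonormal frame in their orthogonal complement. This complement has dimension at least $d/2$ and contains the range of $\Pi$, extended by zeros. Thus $\|\Pi U_{\mathcal I\mathcal E}\|_F$ has conditional mean square at most $2r^2/d$, and it is a $1$-Lipschitz function of the frame. By (4),

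$$\|\Pi U_{\mathcal I\mathcal E}\|_F^2\le C\,\frac{r^2+m\log d}d$$

except with probability $d^{-5m}$. There are at most $d^{3m}$ pairs $(\mathcal I,\mathcal J)$ for each $m$, so this holds for all of them with probability $1-o(1)$. Since $r^2\ge q\log^2q$,

$$\operatorname{Tr}\Sigma\le r+Cq\,\frac{r^2+q^2\log^2d}{rq^2}\le Cr .$$

Hence $g(S)\ge cr$. For large $q$, the events of both cases hold together with positive probability, which proves (16). ∎
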